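# Minimax Error Bounds for Causally Conditioned Directed Information Rates of Non-Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causally conditioned directed information quantifies the influence of one time series on another in the presence of a third. Finite-sample guarantees for estimating its rate exist for finite alphabets and for Gaussian sequences. This paper removes the Gaussian assumption. We consider stable linear systems of any state dimension, driven by noise with an arbitrary unknown light-tailed law. The data also contain a noise floor, whose unknown density has smoothness $\beta$ and whose entries are dependent in groups of at most $d$. We show that the minimax error from $N$ samples is $N^{-\min\{1/2,\,\beta/(\beta+d)\}+o(1)}$. One estimator attains this rate without knowing any parameter of the model. When $\beta>d$, its error is $O(N^{-1/2})$ and it is asymptotically normal. We also find the minimax exponent when the noise laws change at unknown times.

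**Keywords:** Directed Information, Non-Gaussian Noise, Universal Prediction, Minimax Estimation

## 1. Introduction

Directed information (DI) measures how much the past of one process helps to predict another. It is used in control, neuroscience and network inference, largely because its definition does not require a Gaussian model. Tsur et al. (2026) give a recent survey.

The concept goes back to Marko (1973) and Massey (1990), and Kramer (1998) added causal conditioning. For Gaussian processes, DI and the related transfer entropy reduce to linear Granger causality (Barnett et al., 2009). So DI differs from the classical measure only for non-Gaussian data.

For finite alphabets, Jiao et al. (2013) obtained an error of $O(N^{-1/2}\log N)$ when both the joint process and the target process are Markov. Kontoyiannis and Skoularidou (2016) obtained $O(N^{-1/2})$ and asymptotic normality in that setting. Quinn et al. (2015) treated networks, and Santana and Ferreira (2026) treated chains with unbounded memory. For real-valued data, Tsur et al. (2023) proved consistency of a neural estimator.

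The closest work is Zheng and Lamperski (2025), which proves an error of $O(N^{-1/2}\log N)$ for stationary Gaussian sequences with positive rational spectra. It leaves non-Gaussian and non-stationary sequences as future work. Without Gaussianity, each step of that analysis fails, even for linear systems. The DI rate is not determined by covariances. The optimal predictor is a nonlinear filter, which has no poles from which to read a forgetting rate. The unknowns include a noise law on a hidden space whose dimension may be arbitrarily large.

This paper determines the minimax exponent for non-Gaussian linear systems. The exponent does not depend on the state dimension, the decay rate of the memory, or any regularity of the process noise. Only the noise floor matters. For example, independent Gaussian, logistic or Laplace sensor errors give the rate $N^{-1/2}$ for any fixed number of channels. The process noise may be discrete or singular. We are not aware of an earlier rate for this model. An example shows that linearity cannot be replaced by geometrically fading memory.

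Several earlier ideas are used. The estimator has the form of the first estimator of Jiao et al. (2013), with a mixture over finite nets in the style of Yang and Barron (1999). Sharan et al. (2018) and Han et al. (2024) used the information between past and future in place of filter stability to bound prediction risk. Here it is used to bound fluctuations. Our covering lemma combines finite-dimensional approximation of mixtures (Ghosal and van der Vaart, 2001) with sparse tensor approximation (Smolyak, 1963; Cohen et al., 2011), and we compare processes by Hamming couplings as in Ornstein (1973). The lower bound uses moment matching, as in Wu and Yang (2016). The same exponent was found by Han et al. (2020) for the differential entropy of independent samples, with $\beta\le2$.

Section 2 defines the problem and Section 3 states the results. Sections 4, 5 and 6 prove the three theorems. Section 7 gives two examples, and Section 8 concludes.

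## 2. Problem Setup

### 2.1 Notation

The stack of $w[i],\dots,w[k-1]$ is written $w[i:k]$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a function or random variable. Relative entropy is $D(\cdot\|\cdot)$, total variation distance is $\mathrm{TV}$, and standard deviation is $\mathrm{sd}$. True densities and conditional densities are denoted by $p$.

Positive constants $C$ and $c$ may change from line to line. They depend only on the parameters $n_W,b,\rho,\beta,d,\delta$ introduced below, as does the threshold implied by "large $N$".

### 2.2 Causally Conditioned Directed Information Rates

Let $w[k]=(x[k],y[k],z[k])\in\mathbb R^{n_W}$ and $v[k]=(y[k],z[k])$. The component $z$ may be empty. As in Quinn et al. (2015) and Zheng and Lamperski (2025), we condition on strict pasts. The normalized causally conditioned DI and its rate are
$$
I_N=\frac1N\sum_{k=1}^{N-1}I\big(x[0:k];y[k]\,\big|\,v[0:k]\big),\qquad I^\infty=\lim_{N\to\infty}I_N .
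$$

### 2.3 Problem

At each time $k\in\mathbb Z$, the system receives a vector $\eta[k]\in\mathbb R^{n_W}$, called the *noise floor*. It also receives a random sequence $\xi_k=(\xi_k[0],\xi_k[1],\dots)$ in $\mathbb R^{n_W}$, called a *waveform*. All the $\eta[k]$ and $\xi_k$ are mutually independent. The data are
$$
w[k]=\sum_{j\ge0}G_j\,e[k-j],\qquad e[k]=\eta[k]+\sum_{j\ge0}\xi_{k-j}[j]. \tag{1}
$$
Fix $b\ge1$, $\rho\in(0,1)$, $\beta>0$ and $1\le d\le n_W$. Set $m=\lceil\beta\rceil-1$.

**Assumption 1.** The filter $(G_j)$ has a causal inverse $(F_j)$, and $\|G_j\|,\|F_j\|\le b\rho^j$.

**Assumption 2.** With $R_k=\sup_j\rho^{-j}\|\xi_k[j]\|$, we have $\mathbb E e^{R_k/b}\le2$ and $\mathbb E e^{\|\eta[k]\|/b}\le2$.

**Assumption 3.** The entries of $\eta[k]$ split into independent groups of size at most $d$. Each group has a density $f\le b$ whose weak derivatives satisfy
$$
\|\partial^\alpha f\|_1\le b\quad(|\alpha|\le m),\qquad
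\|\partial^\alpha f(\cdot-a)-\partial^\alpha f\|_1\le b\|a\|^{\beta-m}\quad(|\alpha|=m,\ \text{all }a).
$$

**Assumption 4.** The times $0,\dots,N-1$ split into at most $S\le N$ intervals, on each of which the laws of $\eta[k]$ and $\xi_k$ are constant.

In the *stationary case*, these laws are constant over all of $\mathbb Z$, and $S=1$. The problem is to estimate $I_N$, or $I^\infty$ in the stationary case, from $w[0:N]$. The filter, the laws, the groups and the intervals are all unknown.

**Remark 1.** Uniform densities satisfy Assumption 3 with $\beta=1$, Laplace densities with $\beta=2$, and Gaussian and logistic densities with every $\beta$. For suitable $b$ and $\rho$, the model includes the following.

- *State-space models* $s[k+1]=As[k]+\zeta[k]$, $w[k]=Hs[k]+\eta[k]$, with $A$ stable and $\zeta$ any i.i.d. sub-exponential noise independent of $\eta$. Take the identity filter, $\xi_k[0]=0$ and $\xi_k[j]=HA^{j-1}\zeta[k]$ for $j\ge1$.
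- *Stable, invertible vector ARMA models* with shocks $\eta$. Take $\xi_k=0$. Structural models with independent shocks have $d=1$.
- *Shot noise*, such as independent spikes with random pulse shapes observed in sensor noise.
- *Every process of Zheng and Lamperski (2025).* If the rational spectrum satisfies $\Phi\succeq c_{\min}I$, let $\eta$ be white Gaussian noise with covariance $\frac12c_{\min}I$. A stable spectral factor of $\Phi-\frac12c_{\min}I$ supplies the waveforms.

## 3. Information Density and Estimate

### 3.1 Concentration of the Information Density

The directed information density of an interval is
$$
J[i:n]=\sum_{k=i}^{n-1}\log\frac{p(y[k]\mid w[i:k])}{p(y[k]\mid v[i:k])}.
$$
Thus $\mathbb EJ[0:N]=NI_N$. The following theorem, proved in Section 4, takes the place of the Gaussian determinant formula. It assumes nothing about the stability of the nonlinear filter.

**Theorem 1.** *Under Assumptions 1–3, $\operatorname{Var}J[0:N]\le CN$. In the stationary case, $I^\infty$ exists, and for $N\ge2$,*
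$$
|I_N-I^\infty|\le C/N,\qquad \operatorname{Var}J[0:N]\le C(1+NI^\infty)\log^8N .
$$
*In that case, $(J[0:N]-NI^\infty)/\sqrt N$ also converges in law to $\mathcal N(0,\sigma^2)$ for some $\sigma^2\ge0$.*

### 3.2 Estimating Causally Conditioned DI Rates

Set
$$
\gamma=\frac{\beta}{\beta+d}.
$$
The estimator replaces $p$ by one density that is close to every process in the model.

**Lemma 1.** *There is a positive density $Q$ on $\mathbb R^{Nn_W}$, depending only on $N$ and $n_W$, with the following property. For every $\delta>0$, every choice of the parameters, and every process satisfying Assumptions 1–4, the law $P$ of $w[0:N]$ satisfies*
$$
D(P\|Q)\le CN^{1+\delta}(S/N)^\gamma .
$$

The density is constructed in Section 5.3. In terms of its marginals and conditionals, the estimate is
$$
\tilde I=\frac1N\sum_{k=1}^{N-1}\log\frac{Q(y[k]\mid w[0:k])}{Q(y[k]\mid v[0:k])}.
$$
The main result follows. Its proof is in Section 5.

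**Theorem 2.** *Under Assumptions 1–4, for every $\delta>0$ and $N\ge2$,*
$$
\mathbb E|\tilde I-I_N|\le C\left(N^{-1/2}+N^{\delta}(S/N)^{\gamma}\right).
$$
*In the stationary case,*
$$
\mathbb E|\tilde I-I^\infty|\le C\left(\frac{\min\{1,\sqrt{I^\infty}\log^4N\}}{\sqrt N}+N^{\delta-\gamma}\right).
$$
*If also $\beta>d$, then the error is $O(N^{-1/2})$ and $\sqrt N(\tilde I-I^\infty)$ converges in law to $\mathcal N(0,\sigma^2)$.*

**Remark 2.** With a Gaussian noise floor, $\gamma$ can be taken arbitrarily close to $1$. The rate $N^{-1/2}$ then survives $N^{1/2-\delta}$ unknown changes of the noise laws. In the stationary case, thresholding $\tilde I$ separates $I^\infty=0$ from $I^\infty\ge N^{-1+\delta}$ with probability tending to one.

**Remark 3.** In the stationary case, taking medians gives a high-probability bound. Let $e^{-N^{1/3}}\le\nu\le\frac12$ and $M=\lceil8\log(2/\nu)\rceil$. Apply the estimator to $M$ blocks of length $n=\lfloor N/(2M)\rfloor$, separated by gaps of length $n$. By Lemma 2(a) below, the blocks are within total variation $CMe^{-cn}\le\nu/2$ of being independent, for large $N$. By Markov's and Hoeffding's inequalities, the median has error at most
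$$
C\big(\log(2/\nu)/N\big)^{\min\{1/2,\,\gamma-\delta\}}
$$
with probability at least $1-\nu$.

### 3.3 Optimality

Neither term in the first bound of Theorem 2 can have a better exponent. This is proved in Section 6.

**Theorem 3.** *Fix the dimensions of $x,y,z$, with $x$ and $y$ nonempty, and fix $\rho,\beta,d$. There is $b_0$ such that, for $b\ge b_0$, $\delta>0$, large $N$ and $1\le S\le N$,*
$$
\inf_{\hat I}\ \sup\ \mathbb E|\hat I-I_N|\ge c\left(N^{-1/2}+N^{-\delta}(S/N)^{\gamma}\right).
$$
*The infimum is over all estimators, and the supremum is over processes satisfying Assumptions 1–4. For $S=1$, the same bound holds for estimating $I^\infty$ in the stationary case.*

## 4. Proof of Theorem 1

We first show that splitting an interval changes $J$ by a random amount whose size does not grow with the interval. The theorem then follows by splitting dyadically.

### 4.1 Preliminary Results

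Set $\beta_1=\min\{\beta,1\}$ and $\theta=(1+\rho)/2$. By Assumption 3, the density $f_k$ of $\eta[k]$ satisfies
$$
\|f_k\|_\infty\le C,\qquad \|f_k(\cdot-a)-f_k\|_1\le C\|a\|^{\beta_1}. \tag{2}
$$
Let $\kappa$ be the density on $\mathbb R^{n_W}$ proportional to $(1+\|t\|)^{-n_W-1}$. For $A\ge0$ and $\lambda\in(0,1)$, we will use
$$
\prod_{k\ge0}(1+A\lambda^k)\le\exp\big(C_\lambda\log^2(2+A)\big). \tag{3}
$$
This holds because $O(\log(2+A))$ factors exceed $2$ and the others have a bounded product.

Let $\mathcal F$ be generated by the inputs $(\eta[i],\xi_i)$ with $i<0$. The inputs at time $i$ contribute to $w[k]$ a vector of norm at most $b(k-i+1)\rho^{k-i}(\|\eta[i]\|+R_i)$. So the total contribution $a[k]$ of the negative times satisfies, for $k\ge0$,
$$
\|a[k]\|\le C\theta^kU,\qquad U=\sum_{i<0}\theta^{-i}\big(\|\eta[i]\|+R_i\big).
$$
Assumption 2 and convexity give $\mathbb Ee^{cU}\le2$.

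Fix $0\le g<n$. Let $T$ be the block lower triangular Toeplitz matrix formed from $G_0,\dots,G_{n-g-1}$. Its inverse is formed in the same way from the $F_j$. With $u=T^{-1}a[g:n]$,
$$
w[g:n]=T(\eta[g:n]+u)+s,\qquad \|u[k]\|\le C\theta^kU\quad(g\le k<n). \tag{4}
$$
Here $s$ collects the contributions of $\eta[0:g]$ and $\xi_0,\xi_1,\dots$. The vector $u$ is $\mathcal F$-measurable, and $\eta[g:n]$, $s$ and $\mathcal F$ are independent.

Assumptions 1–3 are invariant under time shifts, so the next lemma holds with any time in place of $0$.

**Lemma 2.** *Suppose Assumptions 1–3 hold.*

*(a) $\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(w[g:n]\mid\mathcal F),\mathrm{Law}(w[g:n])\big)\le Ce^{-cg}$.*

*(b) If $V$ is a subvector of $w[0:n]$ and $V'$ is an $\mathcal F$-measurable vector, then $\mathbb E\big[(p(V\mid V')/p(V))^{1/4}\big]\le C$.*

*Proof.* By (2) and (4), deleting $u$ changes the conditional law of $w[g:n]$ by at most $C\sum_{k\ge g}(\theta^kU)^{\beta_1}$ in total variation. The resulting law does not depend on $\mathcal F$. This gives (a).

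For (b), take $g=0$ and define
$$
q_k=(1-\lambda_k)f_k+\lambda_k\kappa,\qquad \lambda_k=\tfrac12\theta^{k\beta_1/2}.
$$
Given $\mathcal F$, the vectors $\eta[k]+u[k]$ are independent with densities $\bar f_k=f_k(\cdot-u[k])$. Pointwise,
$$
\left(\frac{\bar f_k}{q_k}\right)^{1/2}\le1+\lambda_k+\left(\frac{|\bar f_k-f_k|}{\lambda_k\kappa}\right)^{1/2}.
$$
Also $\int\bar f_k^2/\kappa\le C(1+U)^{n_W+1}$, by (2) and Assumption 2. The Cauchy–Schwarz inequality gives
$$
\int\bar f_k^{3/2}q_k^{-1/2}
\le1+\lambda_k+\left(\frac{\|\bar f_k-f_k\|_1}{\lambda_k}\int\frac{\bar f_k^2}{\kappa}\right)^{1/2}
\le1+C\theta^{k\beta_1/4}(1+U)^{n_W/2+1}.
$$
By (3), the product over $k$ is at most $\exp(C\log^2(2+U))$, which has bounded expectation.

The functional $(p,q)\mapsto\int p^{3/2}q^{-1/2}$ is convex, and it does not increase when both densities pass through the same channel. Apply $T$, add $s$, keep the entries of $V$, and average over $\mathcal F$ given $V'$. If $q$ is the image of $\prod_kq_k$ under this channel, then
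$$
\mathbb E\big[(p(V\mid V')/q(V))^{1/2}\big]\le C .
$$
Since $\mathbb E[q(V)/p(V)]\le1$, another use of Cauchy–Schwarz proves (b). ∎

For $i<j<n$, define the *defect* $\Delta(i,j,n)=J[i:n]-J[i:j]-J[j:n]$.

**Lemma 3.** *Under Assumptions 1–3, $\mathbb Ee^{c|\Delta(i,j,n)|}\le C$ for all $i<j<n$.*

*Proof.* Set
$$
B_v=\sum_{k=j}^{n-1}\log\frac{p(y[k]\mid v[i:k])}{p(y[k]\mid v[j:k])},\qquad
B_v'=\sum_{k=j}^{n-1}\log\frac{p(z[k]\mid y[k],v[i:k])}{p(z[k]\mid y[k],v[j:k])}.
$$
Successive conditioning gives $\mathbb Ee^{-B_v}\le1$ and $\mathbb Ee^{-B_v'}\le1$. By the chain rule,
$$
B_v+B_v'=\log\frac{p(v[j:n]\mid v[i:j])}{p(v[j:n])}.
$$
So Lemma 2(b) implies
$$
\mathbb Ee^{B_v/8}\le\big(\mathbb Ee^{(B_v+B_v')/4}\big)^{1/2}\big(\mathbb Ee^{-B_v'/4}\big)^{1/2}\le C .
$$
Hence $\mathbb Ee^{|B_v|/8}\le C$. Replacing $v$ by $w$ and $z$ by $(x,z)$ defines $B_w$ and gives the same bound for it. Finally, $\Delta(i,j,n)=B_w-B_v$. ∎

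Since $J[k:k+1]=0$, each increment $J[0:k+1]-J[0:k]$ with $k\ge1$ is a defect. In particular, all terms of $I_N$ are finite.

We use two classical facts about strong mixing. First, $|\operatorname{Cov}(X,Y)|\le C\sqrt\alpha\|X\|_4\|Y\|_4$, where $\alpha$ is the strong mixing coefficient between $X$ and $Y$ (Davydov, 1968). With Lemma 2(a), this gives
$$
\operatorname{Var}\sum_{i=1}^MX_i\le CM\max_i\|X_i\|_4^2 \tag{5}
$$
whenever the $X_i$ are functions of $w$ on disjoint time intervals. Second, a stationary, geometrically mixing sequence with finite fourth moments satisfies the central limit theorem. The limiting variance is the limit of the normalized variances, and may be zero (Ibragimov, 1962).

### 4.2 Proof of Theorem 1

*Variance.* Let $J_\ell$ be the sum of $J$ over the intervals $[i2^\ell,(i+1)2^\ell)\cap[0,N)$. Then $J_0=0$, and $J_\ell=J[0:N]$ once $2^\ell\ge N$. The difference $J_\ell-J_{\ell-1}$ is a sum of at most $2N2^{-\ell}$ defects, which depend on disjoint intervals. Apply Lemma 3 and (5), and sum the standard deviations over the levels above $\ell$:
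$$
\mathrm{sd}(J[0:N]-J_\ell)\le C\sqrt{N2^{-\ell}}. \tag{6}
$$
Taking $\ell=0$ proves the first claim. From now on, assume the stationary case.

*Bias.* The numbers $a_n=\mathbb EJ[0:n]$ satisfy $|a_{n+n'}-a_n-a_{n'}|\le C$ by Lemma 3. Fekete's lemma, applied to $a_n+C$ and $a_n-C$, shows that $I^\infty$ exists and $|a_N-NI^\infty|\le C$. Taking $N=1$ gives $I^\infty\le C$.

*Normality.* Fix $\ell$. Apart from one incomplete interval, $J_\ell$ is a partial sum of a stationary, geometrically mixing sequence. Thus $(J_\ell-\mathbb EJ_\ell)/\sqrt N$ converges in law to some $\mathcal N(0,\sigma_\ell^2)$. By (6), $\sigma_\ell$ converges to a limit $\sigma$, and the normalized remainder is $O(2^{-\ell/2})$ in $L^2$, uniformly in $N$. Letting $\ell\to\infty$ proves the claim.

*Variance for small rates.* We may assume that $N$ is large. Set $L=\lceil\log^2N\rceil$. Let $n=2^\ell$ be the largest power of two with $n\le N$ and $(n-1)I^\infty\le1$. Then $N/n\le2(1+NI^\infty)$ and $a_n\le C$. By (5) and (6), it suffices to show that
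$$
\|J[0:k]\|_4\le CL^2\qquad(k\le n). \tag{7}
$$

The sequence $e^{-J[0:k]}$ is a supermartingale starting at $1$, so the negative part of $J[0:k]$ has an exponential tail. For the positive part, set $J^*=\max_{k\le n}J[0:k]$ and $\pi(t)=\mathbb P(J^*>t)$. By optional stopping, once $J[0:k]$ has passed $t$, we have $J[0:n]>t-1$ with conditional probability at least $1/2$. The positive part of $J[0:n]$ has mean at most $a_n+1\le C$. Hence $\pi(t_0)\le1/2$ for a constant $t_0$.

Except with probability $CN^3e^{-cL}$, every defect inside $[0,n]$ is at most $L$ in magnitude. Suppose that this holds and that the first passage above $t\ge0$ occurs at time $k$. Then
$$
J^*\le t+3L^2+\max_{k+L<k'\le n}J[k+L:k'],
$$
where an empty maximum is zero. By Lemma 2(a), the last term is independent of $w[0:k]$ up to total variation $Ce^{-cL}$. Summing over $k$ and using stationarity gives
$$
\pi(t+3L^2+t_0)\le\tfrac12\pi(t)+N^{-9}.
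$$
Therefore $\pi(j(3L^2+t_0))\le2^{-j}+2N^{-9}$ for all integers $j\ge0$. Lemma 3 also gives $\|J^*\|_8\le CN$. It follows that
$$
\mathbb E(J^*)^4\le\int_0^{N^2}4t^3\pi(t)\,dt+N^{-8}\,\mathbb E(J^*)^8\le CL^8,
$$
which proves (7). ∎

## 5. Proof of Theorem 2

We first show that few waveform laws can be told apart through the noise floor. A coupling extends this from one waveform to the whole sequence. The coupling is then converted into the relative entropy bound of Lemma 1.

### 5.1 Covering the Waveform Laws

**Lemma 4.** *Fix a law for $\eta[0]$ satisfying Assumption 3, and let $\eta[0],\dots,\eta[L-1]$ be i.i.d. Let $R\ge2$. Consider the densities of $\eta[0:L]+\zeta$, where $\zeta$ is independent of $\eta$ and has any law on*
$$
\mathcal K=\prod_{j=0}^{L-1}[-R\rho^j,R\rho^j]^{n_W}.
$$
*For $\delta>0$ and $\epsilon\in(0,1]$, this set contains an $\epsilon$-net in $L^1$ whose log-cardinality is at most $\exp(C\log^2R)\,\epsilon^{-d/\beta-\delta}$. The bound does not depend on $L$.*

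*Proof.* For $a\in\mathcal K$, the density of $\eta[0:L]+a$ is a tensor product with one factor for each lag and group. Consider one factor $\Psi(a)=f(\cdot-a)$ at lag $j$. Its argument ranges over a cube of half-width $r=R\rho^j$ and dimension at most $d$.

Set $\Psi_0(a)=f$. For $\ell\ge1$, divide each side of the cube into $2^\ell$ parts. Let $\Psi_\ell(a)$ be the Taylor polynomial of $\Psi$ of degree $m$ about the center of the subcube containing $a$. Assumption 3 gives
$$
\|\Psi(a)-\Psi_0(a)\|_1\le Cr^{\beta_1},\qquad
\|\Psi(a)-\Psi_\ell(a)\|_1\le C(r2^{-\ell})^\beta\quad(\ell\ge1).
$$
So $\Psi=\Psi_0+\sum_{\ell\ge1}(\Psi_\ell-\Psi_{\ell-1})$. The term of level $\ell$ has norm at most $\omega_{j,\ell}$ and takes values in a fixed subspace of $L^1$ of dimension at most $D_\ell$, where
$$
\omega_{j,0}=D_0=1,\qquad \omega_{j,\ell}=CR^\beta\rho^{j\beta_1}2^{-\ell\beta},\qquad D_\ell=C2^{\ell d}\quad(\ell\ge1).
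$$

Multiply these expansions over all lags and groups. A choice $\boldsymbol\ell$ of levels gives a term with norm at most $\omega_{\boldsymbol\ell}$ in a subspace of dimension at most $D_{\boldsymbol\ell}$. Both numbers are products over the factors. Fix $\delta'\in(0,1)$ and set $q=d/\beta+\delta'$. The sums
$$
\sum_{\boldsymbol\ell}\omega_{\boldsymbol\ell}^{\delta'}\qquad\text{and}\qquad\sum_{\boldsymbol\ell}D_{\boldsymbol\ell}\,\omega_{\boldsymbol\ell}^{q}
$$
factor into convergent series, because $q\beta>d$. By (3), both are at most $\Sigma=\exp(C\log^2R)$.

Keep the terms with $\omega_{\boldsymbol\ell}\ge\tau$. They lie in a subspace of dimension $M\le\tau^{-q}\Sigma$. The other terms have total norm at most $\tau^{1-\delta'}\Sigma$. Choose $\tau$ to make this equal to $\epsilon/4$. Then
$$
M\le\exp(C\log^2R)\,\epsilon^{-q/(1-\delta')}.
$$

Averaging over the law of $\zeta$ shows that every density in the set is within $\epsilon/4$ of the ball of radius $2$ in this subspace. That ball is covered by $(1+16/\epsilon)^M$ balls of radius $\epsilon/4$. So the set is covered by the same number of balls of radius $\epsilon/2$. Pick one member from each ball that meets the set, and take $\delta'$ small enough. ∎

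### 5.2 A Coupling Bound

For the rest of this section, set
$$
L=\lceil\log^2N\rceil,\qquad \epsilon=(S/N)^\gamma,\qquad r=\lceil9L^2N\epsilon\rceil .
$$
Note that $S\le S\epsilon^{-d/\beta}=N\epsilon$ and $N\epsilon\ge N^{1-\gamma}$. Let $T$ and $u$ be as in (4), with $g=0$ and $n=N$. Then $\bar e=T^{-1}w[0:N]$ has entries
$$
\bar e[k]=\eta[k]+u[k]+\sum_{i=0}^{k}\xi_i[k-i].
$$

**Lemma 5.** *For large $N$, there is a finite set $\mathcal M$ of laws on $\mathbb R^{Nn_W}$, depending only on $N$, $S$ and the parameters, with $\log|\mathcal M|\le CN^{1+\delta}\epsilon$ and the following property. Under Assumptions 1–4, $\bar e$ can be coupled with a sequence $e'$ whose law is in $\mathcal M$, so that they differ at no more than $r$ times with probability at least $1-N^{-2}$.*

*Proof.* We first construct $\mathcal M$. A bounded subset of the Besov space $B^\beta_{1,\infty}(\mathbb R^d)$, restricted to a unit ball, has a $t$-net in $L^1$ of log-cardinality $O(t^{-d/\beta})$ (Edmunds and Triebel, 1996, Section 3.3). The group densities of Assumption 3 form such a subset. By Assumption 2, their mass outside $[-L,L]^d$ is $o(\epsilon)$. Cover that cube by $O(L^d)$ unit balls, and combine the nets over the groups and over all groupings. This shows that the admissible densities of $\eta[k]$ contain an $\epsilon$-net of log-cardinality at most $CL^C\epsilon^{-d/\beta}$.

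For each member $f'$ of this net, take the waveform laws $\mu'$ that generate the net of Lemma 4, with $R=L$ and with $\delta/2$ in place of $\delta$. Since $\exp(C\log^2L)=N^{o(1)}$ and $\epsilon\ge1/N$, the logarithm of the number of pairs $(f',\mu')$ is at most $CN^\delta\epsilon^{-d/\beta}$.

An element of $\mathcal M$ is specified by a partition into at most $S$ intervals and a pair $(f',\mu')$ for each interval. On an interval, $e'$ is i.i.d. noise with density $f'$ plus independent waveforms with law $\mu'$. One waveform starts at each $k$ for which $[k,k+L)$ lies inside the interval. There are at most $N^S$ partitions, so the bound on $|\mathcal M|$ follows.

We now transform $\bar e$ into such a sequence in four steps.

*Step 1: truncate.* Delete $u[k]$ for $k\ge L$, all waveform entries of lag at least $L$, and all waveforms with $R_k>L$. Except with probability $CNe^{-cL}$, we have $U\le L$ and $R_k\le L$ for all $0\le k<N$. In that case each entry changes by at most $CL\theta^L$. Everything added to $\eta[0:N]$ is independent of it. So by (2), the law changes in total variation by less than any power of $1/N$.

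*Step 2: remove boundary terms.* Delete the rest of $u$, and every waveform whose window $[k,k+L)$ leaves its interval. This changes at most $L+2LS$ entries.

*Step 3: replace the floor.* On each interval, replace the density of $\eta[k]$ by a member $f'$ of the net within distance $\epsilon$, using independent maximal couplings. The number of changed entries is dominated by a $\mathrm{Binomial}(N,\epsilon)$ variable. It is at most $3N\epsilon$, except with probability $e^{-N\epsilon}$.

*Step 4: replace the waveforms.* On each interval, choose $\mu'$ to approximate the truncated waveform law in the sense of Lemma 4. We replace the waveforms in $L$ rounds, one for each residue of the starting time modulo $L$.

Within a round, the windows $[k,k+L)$ are disjoint. The sums $\eta[k:k+L]+\xi_k[0:L]$ are therefore independent of each other and of all remaining inputs. The sequence depends on their summands only through these sums. Couple each sum maximally with the corresponding sum for $\mu'$, and keep the remaining inputs fixed. Each coupling fails with probability at most $\epsilon$. So the round changes at most $3LN\epsilon$ entries, except with probability $e^{-N\epsilon}$.

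Each step and each round is a coupling of two consecutive laws for the whole sequence. Glue these couplings together. The number of changed entries is at most
$$
L+2LS+3N\epsilon+3L^2N\epsilon\le r,
$$
and the total failure probability is at most $N^{-2}$ for large $N$. ∎

### 5.3 Proof of Lemma 1

First suppose that $b,\rho,\beta,d,\delta$ and $S$ are known. By (2) and (4), $p(w[0:N])\le C^N$. Hence
$$
\log\frac{p(w[0:N])}{\kappa^{\otimes N}(w[0:N])}\le Z:=CN+C\sum_{k<N}\log(1+\|w[k]\|),\qquad\|Z\|_2\le CN. \tag{8}
$$
For bounded $N$ we can therefore use the density $\kappa^{\otimes N}$. Assume now that $N$ is large.

*Construction.* Set $h=N^{-4/\beta_1}$ and $\mathcal A=(h\mathbb Z\cap[-N,N])^{n_W}$. Let $V$ be uniform on $[-\frac12,\frac12]^{Nn_W}$, independently of everything else. Let $\mathcal T$ be the set of invertible block lower triangular Toeplitz matrices that vanish at lags $L$ and above, and whose entries are multiples of $\theta^L$ of magnitude at most $b+1$. Then $\log|\mathcal T|\le CL^2$.

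Let $Q_0$ be the law of the output of the following procedure.

1. Choose a law uniformly from $\mathcal M$, and draw $e'$ from it.
2. Round $e'$ to the nearest point $X'\in\mathcal A^N$.
3. Draw $X''$ uniformly from the Hamming ball of radius $r$ around $X'$ in $\mathcal A^N$.
4. Choose $\tilde F$ uniformly from $\mathcal T$, and output $\tilde F^{-1}\big(X''+(1+1/N)hV\big)$.

Set $Q_1=\frac12Q_0+\frac12\kappa^{\otimes N}$.

*Rounding.* Let $X$ be the rounding of $\bar e$ to $\mathcal A^N$. By (2), averaging any translate of $f_k$ over grid cells of side $h$ changes it by at most $Ch^{\beta_1}$ in $L^1$. Conditioning on $\bar e-\eta[0:N]$ gives
$$
\mathrm{TV}\big(\mathrm{Law}(\bar e),\mathrm{Law}(X+hV)\big)\le CNh^{\beta_1}+\mathbb P\big(\max_k\|\bar e[k]\|>N-1\big)\le N^{-2}. \tag{9}
$$

*The filter.* Round $F_0,\dots,F_{L-1}$ to obtain a matrix $\tilde F$. Then $\|\tilde FT-I\|\le CL\theta^L$, which is smaller than any power of $1/N$. In particular, $\tilde F\in\mathcal T$. Given $X$, the vector $\tilde FT(X+hV)$ has density at most $2h^{-Nn_W}$ and lies in the cube of side $(1+1/N)h$ centered at $X$. So, as measures,
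$$
\mathrm{Law}\big(\tilde FT(X+hV)\big)\le2e^{n_W}\,\mathrm{Law}\big(X+(1+1/N)hV\big). \tag{10}
$$

*The coupling.* All Hamming balls of radius $r$ have the same size $B\le(N|\mathcal A|)^r$. Use the law and the coupling from Lemma 5. When the coupling succeeds, $X$ lies in the ball around $X'$. Thus, for each $t\in\mathcal A^N$,
$$
\mathbb P(X=t,\ \text{the coupling succeeds})\le B\,\mathbb P(X''=t). \tag{11}
$$

*Relative entropy.* Since $w[0:N]=T\bar e$, combining (9)–(11) shows that, for every measurable set $E$,
$$
P(E)\le\Lambda Q_0(E)+2N^{-2},\qquad \Lambda=2e^{n_W}B|\mathcal M||\mathcal T| .
$$
Here $\log\Lambda\le CN^{1+\delta}\epsilon$. Take $E=\{p>4\Lambda Q_1\}$. Then $P(E)\le\frac12P(E)+2N^{-2}$, so $P(E)\le4N^{-2}$. Using (8) on $E$ gives
$$
D(P\|Q_1)\le\log(4\Lambda)+\sqrt{P(E)}\,\|Z+\log2\|_2\le CN^{1+\delta}\epsilon .
$$

*Unknown parameters.* Enumerate the admissible rational tuples $(b,\rho,\beta,d,\delta)$. Let $Q_{i,S}$ be the density $Q_1$ built for the $i$th tuple and for $S$, and set
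$$
Q=\frac1N\sum_{S=1}^N\sum_{i\ge1}2^{-i}Q_{i,S}.
$$
Then $D(P\|Q)\le D(P\|Q_{i,S})+i\log2+\log N$. The model with any real parameters is contained in one with rational parameters and an arbitrarily small decrease in $\beta$. The decrease is absorbed into $\delta$. ∎

### 5.4 Proof of Theorem 2

Set
$$
A_w=\sum_{k=0}^{N-1}\log\frac{p(y[k]\mid w[0:k])}{Q(y[k]\mid w[0:k])},
$$
and define $A_v$ in the same way with $v$ in place of $w$. Then $N\tilde I=J[0:N]-A_w+A_v$.

The chain rule writes $D(P\|Q)$ as $\mathbb EA_w$ plus nonnegative terms, so $\mathbb EA_w\le D(P\|Q)$. Successive conditioning gives $\mathbb Ee^{-A_w}\le1$, so the negative part of $A_w$ has mean at most $1$. Hence $\mathbb E|A_w|\le D(P\|Q)+2$. The same bound holds for $A_v$, because marginalizing does not increase relative entropy. Therefore
$$
\mathbb E\big|N\tilde I-J[0:N]\big|\le2D(P\|Q)+4. \tag{12}
$$
Lemma 1 and Theorem 1 now give both error bounds.

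If $S=1$ and $\beta>d$, choose $\delta<\gamma-\frac12$. The right side of (12) is then $o(\sqrt N)$, so the central limit theorem passes from $J[0:N]$ to $N\tilde I$. ∎

## 6. Proof of Theorem 3

*A solvable family.* Take $G$ to be the identity filter. Let $\mathsf e_x$ and $\mathsf e_y$ be the unit vectors of the first entries of $x$ and $y$. With i.i.d. bits $B_k$, set
$$
w[k]=\eta[k]+B_k\mathsf e_x+2B_{k-1}\mathsf e_y .
$$
This has the form (1), with $R_k\le2/\rho$. Fix a group of $d$ entries that includes the first entry of $x$. The entries of $\eta[k]$ outside the group are independent, with a fixed smooth density supported in $[0,1]$. Inside the group, all entries except the first entry of $x$ will also lie in $[0,1]$.

Then $y[k]$ is equivalent to the pair $(B_{k-1},\eta_y[k])$, which is independent of $v[0:k]$. Likewise, $w[k]$ is equivalent to $(B_{k-1},\eta[k]+B_k\mathsf e_x)$. For $k\ge1$, it follows that
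$$
I\big(x[0:k];y[k]\mid v[0:k]\big)=I\big(B_{k-1};\,\eta[k-1]+B_{k-1}\mathsf e_x\big). \tag{13}
$$
We allow the estimator to see $\eta[0:N]$ and $B_{-1},\dots,B_{N-1}$, which determine the data.

*The first term.* Give the group a fixed smooth density $\varphi$ supported in $(0,1)^d$, and let $\mathbb P(B_k=1)=\lambda$. Then (13) is the binary entropy of $\lambda$. The values $\lambda=\frac14$ and $\lambda=\frac14+\frac18N^{-1/2}$ give laws within total variation $\frac12$. Their values of $I_N$ differ by at least $cN^{-1/2}$. This proves the lower bound $cN^{-1/2}$.

*The second term.* Let the bits be fair, and set
$$
M=\big\lceil N^{\delta/\beta}(N/S)^{1/(\beta+d)}\big\rceil,\qquad K=M^d,\qquad\epsilon=\tfrac14M^{-\beta}.
$$
Divide $[0,1]^d$ into $K$ equal cubes, and let $\varphi_i$ be the density obtained by rescaling $\varphi$ to the $i$th cube. Write $\varphi_i^{(j)}=\varphi_i(\cdot-j\mathsf e_x)$, and similarly for $\varphi$. For $t\in[0,1]^K$, give the group the density
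$$
f_t=(1-2\epsilon)\varphi^{(5)}+\frac\epsilon K\sum_{i=1}^K\Big(\varphi_i^{(0)}+t_i\varphi_i^{(1)}+(1-t_i)\varphi_i^{(3)}\Big).
$$
The small bumps have disjoint supports, height $O(M^{-\beta})$ and width $1/M$. So the $f_t$ have bounded support and uniformly bounded $\beta$-Hölder norms. Assumptions 1–3 therefore hold for all $b$ above some $b_0$.

The supports of $f_t$ and $f_t(\cdot-\mathsf e_x)$ overlap only on the bumps $\varphi_i^{(1)}$. Hence (13) equals
$$
\log2-\frac{\epsilon}{2K}\sum_{i=1}^K\psi(t_i),\qquad\psi(t)=(1+t)\log(1+t)-t\log t. \tag{14}
$$

Let $n=\lceil2/\delta\rceil$. The functions $1,t,\dots,t^n,\psi$ are linearly independent on $[0,1]$. So some finitely supported signed measure annihilates the monomials but not $\psi$. Normalizing its positive and negative parts gives probability laws $\nu_0,\nu_1$ with the same first $n$ moments and different means of $\psi$.

Split the times into $S$ intervals of length at most $2N/S$. Under prior $j\in\{0,1\}$, each interval receives its own vector $t$, with all entries drawn independently from $\nu_j$. By (14), the prior means of $I_N$ differ by at least $c\epsilon$. Its prior variances are at most $C\epsilon^2/(SK)=o(\epsilon^2)$.

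It remains to show that the priors cannot be distinguished. Call $\{\varphi_i^{(1)},\varphi_i^{(3)}\}$ the $i$th pair. A sample falls in this pair with probability $\epsilon/K$, regardless of $t$. For each time, condition on which pair or other bump is visited. The only remaining dependence on $t$ is through the $\mathrm{Bernoulli}(t_i)$ choices within pairs. If no pair is visited more than $n$ times in one interval, the law of these choices involves only the first $n$ moments. It is then the same under both priors.

The expected number of visits to one pair in one interval is at most $2N\epsilon/(SK)\le N^{-\delta}$, and these expectations sum to at most $N$. So more than $n$ visits occur somewhere with probability at most $N\cdot N^{-n\delta}\le1/N$. The two mixture laws are thus within total variation $1/N$.

By Chebyshev's inequality, an estimator with expected error below a small multiple of $\epsilon$ would identify the prior with probability at least $3/4$. This is impossible for large $N$. Since $\epsilon\ge cN^{-\delta}(S/N)^\gamma$, the second term follows.

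When $S=1$, extend the noise laws to all times. The processes are then stationary, and (13) gives $I_N=\frac{N-1}{N}I^\infty$. This proves the last claim. ∎

## 7. Examples

Both examples have scalar $x$ and $y$, and no $z$.

**Covariances do not suffice.** Let $\zeta,\eta_x,\eta_y$ be independent standard Gaussian white noises, and set
$$
x[k]=\zeta[k]+\eta_x[k],\qquad y[k]=\zeta[k-1]^2-1+\eta_y[k].
$$
This is a linear system driven by the i.i.d. vectors $(\zeta[k],\zeta[k]^2-1)$, which have no density. Its spectrum is constant, so the Gaussian determinant formula returns zero. The true rate is $I(x[0];y[1])>0$, and $\tilde I$ estimates it with error $O(N^{-1/2})$.

**Linearity cannot be dropped.** Let $\eta_x$ and $\eta_y$ have a smooth density supported in $[0,1]$, and let $B_k$ be fair bits. With $n=\lceil2\log_2N\rceil+2$, set
$$
x[k]=2B_k+\eta_x[k],\qquad y[k]=\rho^nB'_k+\eta_y[k].
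$$
If $B'$ is an independent sequence of fair bits, then $I^\infty=0$.

Suppose instead that $B'_k=B_{k-1}\oplus\phi(B_{k-n},\dots,B_{k-2})$ for a Boolean function $\phi$. The $B'_k$ are again i.i.d. and fair. Pinsker's inequality gives $I^\infty=I(B'_0;y[0])\ge c\rho^{2n}$. In both systems, an input of age $j$ moves the output by at most $2\rho^j$.

Choose $\phi$ uniformly at random. The two experiments then have the same conditional law given $B$, unless an argument of $\phi$ repeats. A repeat has probability at most $N^22^{-n}\le\frac14$. So every estimator has worst-case expected error at least $cN^{-4\log_2(1/\rho)}$. This exponent tends to zero as $\rho\to1$, whereas for linear systems with the same noise floor it equals $\frac12$ for every $\rho$.

## 8. Conclusion and Future Work

For linear systems with unknown non-Gaussian noise, the minimax exponent for the causally conditioned DI rate is $\min\{1/2,\beta/(\beta+d)\}$. The rate $N^{-1/2}$ thus extends well beyond Gaussian sequences, with no bound on the state dimension and no regularity of the process noise.

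Three matters remain open. The estimator mixes over a superpolynomial number of models, and we do not know whether a polynomial-time estimator attains the same rate. For $\beta\le d$, the bounds match only up to a factor $N^{o(1)}$. Finally, we have not tracked how the constants depend on $n_W$, $b$ and $\rho$.
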